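# Dimension-Free Linear Convergence of Preconditioned ADMM on Random Convex Programs

Claude

*Autonomous unpublished manuscript*

We prove that the preconditioned ADMM of Liang and Bai, with a fixed penalty and a well-conditioned metric, converges linearly at a rate independent of the dimension on two classes of convex programs with Gaussian data. The first is least squares with an arbitrary closed convex regularizer or constraint. Here the number of rows must be at least proportional to the number of variables, the normalized solution must be bounded, and its residual must be bounded away from zero. The second has Gaussian linear constraints and cost, proportional dimensions, a bounded primal-dual solution, and an objective that is curved on average. Both results follow from a dimension-free error bound that holds with exponentially high probability. Consequently, $\mathcal O(\log(1/\mathrm{tol}))$ iterations suffice for a class of long-only Markowitz problems whose sample covariance may be singular, and for a model of strictly feasible random semidefinite programs. For the analogous linear programs in $n$ variables, some starting points need at least order $\sqrt n$ iterations to halve the error.

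## 1. Introduction

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|w\|_G=\sqrt{w^TGw}$. The orthogonal projector onto $v^\perp$ is $\Pi_v$. The subdifferential and proximal map of $f$ are $\partial f$ and $\operatorname{prox}_f$. Consider the program

$$\min\{f(x)+\tfrac12x^THx+c_0^Tx \mid A_1x=b_1,\ A_2x=b_2\},\tag{1}$$

where $H$ is positive semidefinite and $f$ is a closed proper convex function on $\mathbb R^n$. Convex set constraints are included in $f$, and either block of equations may be empty.

Liang and Bai [1] proposed a preconditioned alternating direction method of multipliers (P-ADMM) that works with two copies of $x$. We assign the quadratic part to the first copy and $f$ to the second. For $\beta>0$ and positive definite $P_1,P_2$, let

$$\begin{aligned}\mathcal L_\beta(x_1,x_2,\lambda)={}&\tfrac12x_1^THx_1+c_0^Tx_1+f(x_2)-\langle\lambda_3,x_1-x_2\rangle+\tfrac\beta2\|x_1-x_2\|^2\\&+\sum_{i=1}^2\Big(\tfrac\beta2\|A_ix_i-b_i\|_{P_i}^2-\langle\lambda_i,A_ix_i-b_i\rangle\Big).\end{aligned}$$

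With $\sigma_1,\sigma_2>1$, the method updates $w=(x_1,x_2,\lambda_1,\lambda_2,\lambda_3)$ by

$$\begin{aligned}x_1^{k+1}&=\arg\min_{x_1}\ \mathcal L_\beta(x_1,x_2^k,\lambda^k)+\tfrac{\sigma_1\beta}2\|x_1-x_1^k\|^2,\\x_2^{k+1}&=\arg\min_{x_2}\ \mathcal L_\beta(x_1^k,x_2,\lambda^k)+\tfrac{\sigma_2\beta}2\|x_2-x_2^k\|^2,\\\lambda_i^{k+1}&=\lambda_i^k-\beta P_i(A_ix_i^{k+1}-b_i),\quad i=1,2,\\\lambda_3^{k+1}&=\lambda_3^k-\beta(x_1^{k+1}-x_2^{k+1}).\end{aligned}\tag{2}$$

The guarantee in [1] is an ergodic $\mathcal O(1/k)$ rate, as in [2]. The experiments there, which use a growing penalty, suggest much more. On random Markowitz problems the iteration count hardly changes as $n$ goes from 800 to 2800, although $H$ is a square Wishart matrix with condition number of order $n^2$. This raises the question of when random data make a splitting method converge to the exact solution at a rate independent of the dimension.

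We study two models. Put $N=m+n$, and call a vector or matrix *Gaussian* if its entries are independent $\mathcal N(0,1/N)$ variables. Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $c\in\mathbb R^n$ be independent and Gaussian, and let $f$ be deterministic. The models are

$$\min\ f(x)+\tfrac12\|Ax-b\|^2,\tag{3}$$

$$\min\{f(x)+c^Tx\mid Ax=b\}.\tag{4}$$

Both are instances of (1). In (4), the rows of $A$ may be divided between $A_1$ and $A_2$ in any way.

Linear convergence of ADMM is known under strong convexity and smoothness [3], under error bounds [4], and locally for strictly complementary semidefinite programs [5]. The constants in these results depend on the instance. For random regression, gradient methods converge at a dimension-free rate down to the statistical error or the noise level [6, 7]. For the Gaussian Lasso, dimension-free stability of the optimizer was obtained in [8, 9] from the structure of the $\ell_1$ norm. For random linear programs, a polynomial iteration bound for a primal-dual method appears in [10]. We know of no earlier dimension-free rate to the exact optimum for noisy least squares with general convex $f$, or for random semidefinite programs.

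The contributions are of two kinds. The first is a dimension-free error bound for (3) and (4), which gives a dimension-free linear rate for (2) (Theorems 5 and 6). We assume that $m$ is proportional to $N$ and that the primal-dual solution is bounded. For (3) we also assume that the optimal residual is bounded away from zero, and we assume *nothing else about $f$*. For (4) we assume that $n-m$ is proportional to $N$ and that $f$ is curved in an averaged sense. The second contribution is to verify these assumptions for random Markowitz problems and random semidefinite programs, and to show that the conclusion fails for random linear programs.

The proof bounds the law of the solution by laws of proximal points of Gaussian vectors. This uses the Kac–Rice method, which was applied to smooth convex risk minimization in [11]. It is related to the kinematic formula for solutions of random conic programs in [12]. The trace estimate in Lemma 4(a) is in the spirit of [13, 14], the rotation in Lemma 4(b) is the device of Maurey and Pisier [15], and the final step uses Gordon's inequality [16].

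Section 2 contains the analysis, Section 3 treats the three families of test problems, and Section 4 concludes.

## 2. Convergence Analysis

Fix $\Lambda\ge1$. Unless stated otherwise, $C$ and $\varepsilon$ are positive constants that may change from line to line and depend only on $\Lambda$ and on the number $\kappa$ defined below. We use Gaussian concentration of Lipschitz functions freely. We also use the fact that, for $l\ge r$, the singular values of an $l\times r$ Gaussian matrix are within $\sqrt{r/N}+\eta$ of $\sqrt{l/N}$ with probability at least $1-2e^{-\eta^2N/2}$.

The first lemma is Gordon's comparison [16], in the form of [17, Theorem 3(i)], applied to the product of $\overline D$ and the unit sphere.

**Lemma 1.** *Let $W\in\mathbb R^{l\times r}$, $g\in\mathbb R^r$, $g'\in\mathbb R^l$ be Gaussian, and let $D\subset\mathbb R^r$ be bounded. Suppose that, with probability at least $1-\chi$, we have $\langle g,d\rangle\le\alpha\|d\|+\delta$ for all $d\in D$. Then, with probability at least $1-2\chi-2\mathbb P(\|g'\|<\alpha')$,*

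$$\|Wd\|\ge(\alpha'-\alpha)\|d\|-\delta\quad\text{for all }d\in D.$$

The optimality conditions of (2) say that $G(w^k-w^{k+1})\in\mathcal F(w^{k+1})$ (see [1, Lemma 3]), where

$$\mathcal F(w)=\begin{pmatrix}Hx_1+c_0-A_1^T\lambda_1-\lambda_3\\\partial f(x_2)-A_2^T\lambda_2+\lambda_3\\A_1x_1-b_1\\A_2x_2-b_2\\x_1-x_2\end{pmatrix},\qquad G=\operatorname{diag}\left(\beta\begin{bmatrix}\sigma_1I&I\\I&\sigma_2I\end{bmatrix},\frac{P_1^{-1}}\beta,\frac{P_2^{-1}}\beta,\frac I\beta\right).$$

Throughout, we assume $\Lambda^{-1}I\preceq G\preceq\Lambda I$. The next lemma adapts Rockafellar's argument for the proximal point method [18].

**Lemma 2.** *Let $\|H\|,\|A_1\|,\|A_2\|\le\Lambda$, and let $x^*$ solve (1) with multiplier $\lambda^*=(\lambda_1^*,\lambda_2^*)$. Suppose that, whenever $u\in\partial f(x)$ and $\|x-x^*\|+\|\lambda-\lambda^*\|\le\delta$,*

$$\delta(\|x-x^*\|+\|\lambda-\lambda^*\|)\le\Big\|u+Hx+c_0-\sum_iA_i^T\lambda_i\Big\|+\sum_i\|A_ix-b_i\|.\tag{5}$$

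*Let $w^*$ be the corresponding zero of $\mathcal F$. There is $\varepsilon=\varepsilon(\Lambda,\delta)>0$ such that, for all $w^0$ and $k$,*

$$\|w^{k+1}-w^*\|_G\le\|w^k-w^*\|_G-\varepsilon\min\{1,\|w^k-w^*\|_G\}.\tag{6}$$

*Proof.* Constants in this proof may depend on $\delta$. Let $\xi\in\mathcal F(w)$ and $\|w-w^*\|\le\delta/2$. At $(x_2,\lambda_1,\lambda_2)$, the right side of (5) equals

$$\|\xi_1+\xi_2-H\xi_5\|+\|\xi_3-A_1\xi_5\|+\|\xi_4\|.$$

The last and first rows of $\mathcal F$ then control $x_1$ and $\lambda_3$. Hence $\|w-w^*\|\le C\|\xi\|$.

Since $\mathcal F$ is monotone, the map $\mathcal T:w^k\mapsto w^{k+1}$ is nonexpansive in $\|\cdot\|_G$ and satisfies

$$\|\mathcal Tw-w^*\|_G^2+\|w-\mathcal Tw\|_G^2\le\|w-w^*\|_G^2.$$

Apply the previous estimate at $\mathcal Tw$ with $\xi=G(w-\mathcal Tw)$. It gives $\|\mathcal Tw-w^*\|_G\le(1-\varepsilon)\|w-w^*\|_G$ whenever $\|w-w^*\|_G\le\rho_0:=\delta/(2\sqrt\Lambda)$.

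For a more distant $w$, take $w'\in[w^*,w]$ at $G$-distance $\rho_0$ from $w^*$. Then

$$\|\mathcal Tw-w^*\|_G\le\|w-w'\|_G+(1-\varepsilon)\rho_0=\|w-w^*\|_G-\varepsilon\rho_0.\qquad\square$$

It remains to prove (5). Put $\omega=1$ for (3) and $\omega=0$ for (4). A *KKT triple* $(x,u,y)$ satisfies

$$u\in\partial f(x),\qquad\Phi:=\big(u+A^Ty+(1-\omega)c,\ \ \omega y-Ax+b\big)=0.\tag{7}$$

A triple is *admissible* if $\|x\|,\|y\|\le\Lambda$ and, when $\omega=1$, also $\|y\|\ge1/\Lambda$. It is *$\mu$-stable* if

$$\|\Delta u+A^T\Delta y\|+\|A\Delta x-\omega\Delta y\|\ge\mu\rho\tag{8}$$

for all increments with $u+\Delta u\in\partial f(x+\Delta x)$ and $\rho:=\|\Delta x\|+\|\Delta u\|+\|\Delta y\|\le\mu$.

A proximal map is differentiable almost everywhere, and its Jacobian is symmetric with spectrum in $[0,1]$. We call $f$ *$\kappa$-curved* if, for all $\gamma,\tau>0$ and Gaussian $h$, the Jacobian $J$ of $\operatorname{prox}_{\gamma f}$ at $\tau h$ satisfies

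$$\mathbb P\big(|\operatorname{tr}J-m|\le\kappa N\ \text{ and }\ \operatorname{tr}J(I-J)\le\kappa N\big)\le e^{-\kappa N}.\tag{9}$$

This condition does not involve $A,b,c$. It says that $J$ is rarely close to a projector of rank about $m$.

We collect the data, with an extra independent Gaussian entry $\gamma_0$, and set

$$\Gamma=\begin{bmatrix}A&-b\\c^T&\gamma_0\end{bmatrix},\qquad\tilde x=(x,1),\qquad\tilde y=(y,1-\omega).$$

Then $\mathbb P(\|\Gamma\|>3)\le Ce^{-\varepsilon N}$. For a fixed admissible triple, $\Phi$ depends on $\Gamma$ only through $M=\Gamma-\Pi_{\tilde y}\Gamma\Pi_{\tilde x}$, which has rank at most two. Conditionally on $\Phi=0$, we may therefore write

$$\Gamma=M+\Pi_{\tilde y}W\Pi_{\tilde x},\qquad W\text{ Gaussian and independent of }M.\tag{10}$$

Define

$$\theta(x,u)=\sup_y\ \mathbb P\big(\|\Gamma\|\le3,\ (x,u,y)\text{ is not }\mu\text{-stable}\ \big|\ \Phi=0\big),$$

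where $y$ ranges over the vectors making the triple admissible, and $\sup\emptyset=0$. All sets below are Borel or projections of Borel sets, so they are measurable.

For $a,S>0$, the graph of $\partial f$ is parametrized by $h=(u+ax)/S\in\mathbb R^n$:

$$x(h)=\operatorname{prox}_{f/a}(Sh/a),\qquad u(h)=Sh-ax(h).\tag{11}$$

The maps $\Psi(h)=ax(h)/S$ and $h-\Psi(h)$ are nonexpansive. Let $J(h)$ be the Jacobian of $\Psi$, which is also the Jacobian of $\operatorname{prox}_{f/a}$ at $Sh/a$. Let $e_j(J)$ be the coefficient of $t^j$ in $\det(I-J+tJ)$. It is the probability that independent Bernoulli variables, whose means are the eigenvalues of $J$, sum to $j$.

**Lemma 3.** *Let $0<\zeta\le1$. The probability that $\|\Gamma\|\le3$ and some admissible KKT triple is not $\mu$-stable is at most*

$$C_\zeta N^9e^{\zeta N}\sup\ \binom mj\pi^j(1-\pi)^{m-j}\ \mathbb E\Big[e_j(J(h))\,\theta(x(h),u(h))^{1/2}\Big].\tag{12}$$

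*Here $h$ is Gaussian and $C_\zeta$ depends only on $\Lambda,\zeta$. The supremum is over $0\le j\le m$, $a\in[\zeta/(12\Lambda^2),12\Lambda]$, $S\in[1/\Lambda,2\Lambda]$ and $\pi$, where $\pi=1$ if $\omega=0$ and $0\le\pi\le1-1/(13\Lambda^2)$ if $\omega=1$.*

*Proof. Step 1: the area formula.* Write $x=\operatorname{prox}_f(z)$ and $u=z-x$, so that $\Phi$ is a locally Lipschitz function of $(z,y)\in\mathbb R^N$. Put $R=\|\tilde x\|\in[1,2\Lambda]$ and $S=\|\tilde y\|\in[1/\Lambda,2\Lambda]$. The covariance matrix of $\Phi(z,y)$ has determinant

$$N^{-N}R^{2m}S^{2n}\Big(1-\frac{\|x\|^2\|y\|^2}{R^2S^2}\Big)\ge N^{-N}R^{2m-2}S^{2n}.\tag{13}$$

Let $\varphi(z,y)$ be the density of $\Phi(z,y)$ at zero, and let $\mathcal B$ be the event in the definition of $\theta$. The probability in the lemma is at most

$$\int_{\text{admissible}}\mathbb E\big[|\det D\Phi|\,1_{\mathcal B}\mid\Phi=0\big]\,\varphi(z,y)\,dz\,dy.\tag{14}$$

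To see this, note that $\Phi$ is affine and surjective in $\Gamma$. Divide the domain into finitely many pieces, on each of which some fixed $N$ entries $\Gamma'$ of $\Gamma$ have an invertible coefficient matrix $B(z,y)$. Given the other entries, the equation $\Phi=0$ expresses $\Gamma'$ as a locally Lipschitz function of $(z,y)$, with absolute Jacobian determinant $|\det D\Phi|/|\det B|$. Bound the Gaussian measure of the image of the bad set by the area formula, and integrate over the other entries. This gives (14).

*Step 2: the determinant.* Let $J_0$ be the Jacobian of $\operatorname{prox}_f$ at $z$. In an eigenbasis of $J_0$, with eigenvalues $t_i$,

$$\det D\Phi=\det\begin{bmatrix}I-J_0&A^T\\-AJ_0&\omega I\end{bmatrix}=\sum_{|K|=|L|}\omega^{m-|L|}\prod_{i\in L}t_i\prod_{i\notin L}(1-t_i)\,(\det A_{KL})^2,$$

where $A_{KL}$ is the submatrix with rows $K$ and columns $L$, and $0^0=1$.

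On $\mathcal B$ we have $\|M\|_F\le\sqrt{18}<5$. Fix such an $M$. In (10), $W$ is the sum of $\Pi_{\tilde y}W\Pi_{\tilde x}$ and two independent centered rank-one matrices, each with one fixed factor. A minor is affine in each of these two matrices. By Jensen's inequality, its $L^4$ norm does not decrease when $\Gamma$ is replaced by $M+W$.

Diagonalize the relevant $j\times j$ block of $M$ by rotations and expand in its at most two nonzero singular values. The determinant of a $j\times j$ standard normal matrix has fourth moment $j!(j+2)!/2$. Hence

$$\|(\det A_{KL})^2\|_{L^2}\le(1+5\sqrt N)^4(j+2)\,j!\,N^{-j},\qquad j=|L|.$$

By the Cauchy–Schwarz inequality, the expectation in (14) is at most

$$CN^3\,\theta(x,u)^{1/2}\sum_je_j(J_0)\binom mj\omega^{m-j}j!\,N^{-j}.\tag{15}$$

*Step 3: completing the square.* Let $M_0$ be the matrix $\Gamma$ of least Frobenius norm for which $\Phi=0$. Then $\Pi_{\tilde y}M_0\Pi_{\tilde x}=0$, and the exponential factor in $\varphi$ is $\exp(-N\|M_0\|_F^2/2)$. Only points with $\|M_0\|_F\le5$ contribute to (14).

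Put $\tilde u=-M_0^T\tilde y$, $\tilde v=M_0\tilde x$ and $Q=\tilde y^TM_0\tilde x/(RS)$. The vectors $\tilde u$ and $\tilde v$ extend $u$ and $\omega y$ by one entry. For the $j$th term of (15), define $\alpha,\alpha'>0$ by

$$\alpha-\alpha'=Q,\qquad\alpha\alpha'=j/N+\zeta.$$

Both lie in $[\zeta/6,6]$. With $a=\alpha S/R$ and $a'=\alpha'R/S$, we have

$$\begin{aligned}\|M_0\|_F^2&=\frac{\|\tilde u\|^2}{S^2}+\frac{\|\tilde v\|^2}{R^2}-Q^2=\Big\|\frac{\tilde u}S+\frac{\alpha\tilde x}R\Big\|^2+\Big\|\frac{\tilde v}R+\frac{\alpha'\tilde y}S\Big\|^2-2\alpha\alpha'\\&\ge\frac{\|u+ax\|^2}{S^2}+\frac{\|(\omega+a')y\|^2}{R^2}-\frac{2j}N-2\zeta.\end{aligned}$$

Stirling's formula gives $j!\,e^jN^{-j}\le C\sqrt N(aa')^j$. Let $\phi_l$ be the density of a Gaussian vector in $\mathbb R^l$. Using (13), the $j$th term of the integrand is at most

$$CN^4e^{\zeta N}\theta^{1/2}\left[\frac{a^je_j(J_0)}{S^n}\phi_n\Big(\frac{u+ax}S\Big)\right]\left[\binom mj\frac{\omega^{m-j}a'^j}{R^m}\phi_m\Big(\frac{(\omega+a')y}R\Big)\right].\tag{16}$$

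*Step 4: freezing the parameters.* Divide the domain into at most $C_\zeta N^4$ cells, on each of which the logarithms of $a,a',R,S$ vary by at most $1/N$. Replace these four functions by their values at one point of the cell. The vectors $u/S$, $ax/S$, $\omega y/R$ and $a'y/R$ have norm at most 6, so (16) changes by a bounded factor.

Now integrate over all of $\mathbb R^N$. The second bracket integrates to the binomial probability in (12) with $\pi=a'/(\omega+a')$, where $a'\le12\Lambda^2$. In the first bracket, substitute $h=(u+ax)/S$ and use

$$dh=S^{-n}\det(I-J_0+aJ_0)\,dz,\qquad\frac{a^je_j(J_0)}{\det(I-J_0+aJ_0)}=e_j(J(h)).$$

Summing over the cells and over $j$ gives (12). $\square$

The next lemma controls the graph of $\partial f$ near a Gaussian point at all scales simultaneously.

**Lemma 4.** *Let $h,g\in\mathbb R^n$ be independent and Gaussian, let $a,S>0$, and let $0<\eta<1$. The following hold with constants depending only on $\eta$.*

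*(a) There is a number $j_0$ such that $\mathbb P(|\operatorname{tr}J(h)-j_0|>\eta N)\le Ce^{-\varepsilon N}$.*

*(b) Let $\alpha_1,\alpha_2\ge0$, and let $\chi$ be the probability that $\operatorname{tr}J^2>\alpha_1^2N$ or $\operatorname{tr}(I-J)^2>\alpha_2^2N$. Put*

$$h_s=h\cos s+g\sin s,\qquad p_s=\frac{a\,(x(h_s)-x(h))}{Ss},\qquad q_s=\frac{u(h_s)-u(h)}{Ss}.$$

*Outside an event of probability at most $C(\chi+e^{-\varepsilon N})$, for every $s\in(0,1]$,*

$$\begin{gathered}\|p_s\|\le\min\{3,\alpha_1+4\eta\},\qquad\|q_s\|\le\min\{3,\alpha_2+4\eta\},\qquad\|p_s+q_s-g\|\le2s,\\|\langle p_s,x(h)\rangle|\le4\eta\|x(h)\|+12sS/a,\qquad|\langle p_s,u(h)\rangle|\le4\eta\|u(h)\|+12sS.\end{gathered}\tag{17}$$

*Proof.* (a) Put $\Psi_0=\Psi-\Psi(0)$. For $|t|\le1/2$, the map $h\mapsto h+t\Psi_0(h)$ is a bi-Lipschitz bijection. Changing variables gives

$$\mathbb E\Big[\det(I+tJ)\exp\big(-tN\langle h,\Psi_0\rangle-\tfrac12t^2N\|\Psi_0\|^2\big)\Big]=1.$$

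Since $\log\det(I+tJ)\ge t\operatorname{tr}J-t^2N$ and $\|\Psi_0(h)\|\le\|h\|$,

$$\mathbb E\big[1_{\|h\|\le2}\exp\big(t(\operatorname{tr}J-N\langle h,\Psi_0\rangle)\big)\big]\le e^{3t^2N}.$$

Taking $t=\pm\eta/12$ shows that $|\operatorname{tr}J-N\langle h,\Psi_0\rangle|\le\eta N/2$ outside an exponentially unlikely event. The function $\langle h,\Psi_0(h)\rangle$ is 4-Lipschitz on the ball $\|h\|\le2$. Concentration of a Lipschitz extension proves (a).

(b) Call a pair $(h,g)$ typical if $J=J(h)$ exists and

$$\begin{gathered}\|Jg\|\le\alpha_1+\eta,\qquad\|(I-J)g\|\le\alpha_2+\eta,\\|\langle Jg,x(h)\rangle|\le\eta\|x(h)\|,\qquad|\langle Jg,u(h)\rangle|\le\eta\|u(h)\|.\end{gathered}$$

Conditioning on $h$ shows that a pair is atypical with probability at most $\chi+Ce^{-\varepsilon N}$.

Put $g_s=dh_s/ds$. The flow $(h,g)\mapsto(h_s,g_s)$ preserves the Gaussian measure. By the maximal ergodic theorem [19], outside an event of probability $(\chi+Ce^{-\varepsilon N})/\eta$, atypical times occupy at most a fraction $\eta$ of *every* interval $[0,s]$. We may also assume $\|h\|,\|g\|\le2$, so that $\|h_t\|,\|g_t\|\le3$ for all $t$.

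The vectors $p_s$ and $q_s$ are the averages over $[0,s]$ of the derivatives of $\Psi(h_t)$ and $h_t-\Psi(h_t)$. These derivatives have norm at most 3. At typical times they equal $J(h_t)g_t$ and $(I-J(h_t))g_t$. Together with $p_s+q_s=(h_s-h)/s$, this gives the first line of (17). The second line follows in the same way, using $\|x(h_t)-x(h)\|\le3sS/a$ and $\|u(h_t)-u(h)\|\le3sS$ for $t\le s$. $\square$

**Theorem 5.** *Let $m\ge N/\Lambda$, and consider either*

*(a) problem (3), with any closed proper convex $f$; or*

*(b) problem (4), with $n-m\ge N/\Lambda$ and a $\kappa$-curved closed proper convex $f$.*

*There are $\mu,\varepsilon,C>0$, depending only on $\Lambda$ and, in case (b), on $\kappa$, such that with probability at least $1-Ce^{-\varepsilon N}$ every admissible KKT triple is $\mu$-stable.*

*Proof.* In case (a), put $\kappa=1/(13\Lambda^3)$. In case (b), decrease $\kappa$ so that $\kappa\le1/\Lambda$. We shall choose $\eta\le\kappa/8$, then $\zeta\le1$, and then $\mu\le1$.

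Write $\mathrm{err}$ for any quantity bounded by $C_1\eta+C_2\sqrt\mu$, where $C_1$ depends only on $\Lambda,\kappa$, and $C_2$ may also depend on $\zeta$. Call an event *likely* if it fails with probability at most $Ce^{-\varepsilon N}$, with constants depending only on $\Lambda,\kappa,\eta$. We bound the expression under the supremum in (12) by $Ce^{-\varepsilon N}$ with such constants. In particular, the exponent will not depend on $\zeta$.

*Step 1: traces.* If $|j-m\pi|>\eta N$, the binomial factor is exponentially small by Hoeffding's inequality. If $|j-j_0|>2\eta N$, so is $\mathbb E\,e_j(J)$, by Hoeffding's inequality and Lemma 4(a). In the remaining case it is likely that $|\operatorname{tr}J-m\pi|\le4\eta N$.

In case (a) we have $m\pi\le m-\kappa N$. In case (b) we have $\pi=1$, and (9) applies. So it is likely that

$$\operatorname{tr}J^2\le m-\kappa N/2\qquad\text{and, in case (b),}\qquad\operatorname{tr}(I-J)^2\le n-m-\kappa N/2.$$

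Apply Lemma 4(b) with $\alpha_1=\sqrt{m/N}-\kappa/4$. Take $\alpha_2=1$ in case (a) and $\alpha_2=\sqrt{(n-m)/N}-\kappa/4$ in case (b). By Markov's inequality, it is likely that $h$ is a point for which (17) is likely with respect to $g$ alone.

Fix such an $h$, and put $x=x(h)$, $u=u(h)$. It suffices to prove $\theta(x,u)\le Ce^{-\varepsilon N}$. Fix $y$ making the triple admissible, and condition on $\Phi=0$. We may assume $\|u\|\le6\Lambda$, since otherwise $\|\Gamma\|>3$.

*Step 2: flat directions.* Call $(d_x,d_u)$ *flat* if $\|d_x\|,\|d_u\|\le1$, $\langle d_x,d_u\rangle\le\mu$, and

$$u+\rho d_u\in\partial f(x+\rho d_x)\quad\text{for some }\rho\in(0,\mu].$$

The set of flat pairs does not depend on $\Gamma$.

Suppose that $\|\Gamma\|\le3$ and (8) fails. Put $(d_x,d_u,d_y)=(\Delta x,\Delta u,\Delta y)/\rho$. Then

$$\langle d_x,d_u\rangle+\omega\|d_y\|^2=\langle d_x,d_u+A^Td_y\rangle-\langle Ad_x-\omega d_y,d_y\rangle\le\mu.$$

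Both terms on the left are nonnegative. Hence $(d_x,d_u)$ is flat, and

$$\omega\|d_y\|\le\sqrt\mu,\quad\|Ad_x\|\le2\sqrt\mu,\quad\|d_u+A^Td_y\|\le\mu,\quad\|d_x\|+\|d_u\|+\|d_y\|=1.\tag{18}$$

For any flat pair, put $s=\rho\sqrt\mu$, $x_s=x(h_s)$ and $u_s=u(h_s)$. Apply cyclic monotonicity of $\partial f$ to the points $x$, $x_s$, $x+\rho d_x$ in both orders. This gives

$$\rho\max\{\langle u_s-u,d_x\rangle,\langle x_s-x,d_u\rangle\}\le\langle x_s-x,u_s-u\rangle+\mu\rho^2.$$

When (17) holds, the right side is at most $(9S^2/a+1)\mu\rho^2$. Thus, simultaneously for all flat pairs,

$$\langle q_s,d_x\rangle\le\mathrm{err},\qquad\langle p_s,d_u\rangle\le\mathrm{err}.\tag{19}$$

*Step 3: the primal increment.* For a flat pair, put

$$d_x^\circ=\Pi_{\tilde x}(d_x,0)=(d_x-tx,-t).$$

Here $|t|\le1$ and $\|d_x^\circ\|\ge\|d_x\|/\|\tilde x\|$. Extend $g$ by an independent Gaussian entry to $\tilde g$. It is likely that $|\langle\tilde g,\tilde x\rangle|\le\eta$. By (17) and (19), it is then likely that all flat pairs satisfy

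$$\langle\tilde g,d_x^\circ\rangle\le\langle p_s,d_x\rangle+\mathrm{err}\le\langle p_s,d_x-tx\rangle+\mathrm{err}\le\alpha_1\|d_x^\circ\|+\mathrm{err}.$$

By (10) and $Ax-b=\omega y$, the vector $Ad_x$ differs from the first $m$ entries of $Wd_x^\circ$ by a multiple of $y$. Project onto an $(m-1)$-dimensional subspace of $y^\perp$ and apply Lemma 1 with $\alpha'=\sqrt{m/N}-\eta$. It is likely that

$$\|Ad_x\|\ge\tfrac\kappa4\|d_x^\circ\|-\mathrm{err}$$

for all flat pairs. Therefore (18) forces $\|d_x\|\le\mathrm{err}$.

*Step 4: the dual increment.* In case (a), (18) already gives $\|d_y\|\le\mathrm{err}$. In case (b), let $D$ be the bounded set of vectors $d=d_u+t_1x+t_2u$, where $d_u$ belongs to a flat pair and $|t_1|,|t_2|\le6$. By (17) and (19), it is likely that

$$\langle g,d\rangle\le\langle q_s,d\rangle+\mathrm{err}\le\alpha_2\|d\|+\mathrm{err}\quad\text{for all }d\in D.$$

Let $W_1$ consist of the first $n$ columns of $W$. The subspace $V=W_1^T(\tilde y^\perp)$ has the law of the kernel of an $(n-m)\times n$ Gaussian matrix, and that matrix is likely to have norm at most 3. By Lemma 1, it is likely that

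$$3\operatorname{dist}(d,V)\ge\tfrac\kappa4\|d\|-\mathrm{err}\quad\text{for all }d\in D.\tag{20}$$

It is also likely that $\|W\|\le3$ and that $W_1^T$ has least singular value at least $1/(4\Lambda)$ on $\tilde y^\perp$.

Put $d_y^\circ=\Pi_{\tilde y}(d_y,0)$. By (10), $(\Gamma-W)^Td_y^\circ$ is a multiple of $\tilde x$. The first $n$ entries of $\Gamma^T\tilde y$ form $-u$. Therefore

$$A^Td_y=W_1^Td_y^\circ+t_1x+t_2u,\qquad|t_1|\le6,\ |t_2|\le1.$$

By (18), some $d\in D$ satisfies $\|d+W_1^Td_y^\circ\|\le\mu$. Then (20) gives $\|d\|\le\mathrm{err}$, and the singular value bound gives $\|d_y\|\le\|\tilde y\|\|d_y^\circ\|\le\mathrm{err}$.

*Step 5: choice of constants.* In both cases, $\|d_u\|\le3\|d_y\|+\mu\le\mathrm{err}$. On the likely events above, (18) thus implies $1\le C_1\eta+C_2\sqrt\mu$.

Choose $\eta$ with $C_1\eta\le1/3$. This fixes the constants of all likely events. Whenever $C_2\sqrt\mu\le1/3$, we reach a contradiction, so $\theta(x,u)$ is exponentially small. The supremum in (12) is then at most $Ce^{-\varepsilon N}$, with $\varepsilon\le1$ independent of $\zeta$. Take $\zeta=\varepsilon/2$, and then take $\mu$ with $C_2\sqrt\mu\le1/3$. Lemma 3 completes the proof. $\square$

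**Theorem 6.** *Under the assumptions of Theorem 5, the following holds with probability at least $1-Ce^{-\varepsilon N}$. If an admissible KKT triple exists, then it is unique, the error bound (5) holds, and (2) satisfies (6) from every starting point. For $w^0=0$,*

$$\|w^k-w^*\|_G\le(1-\varepsilon)^k\|w^*\|_G\quad\text{for all }k\ge0.\tag{21}$$

*The constants, including $\delta$ in (5), depend only on $\Lambda$ and, for problem (4), on $\kappa$.*

*Proof.* Assume $\|\Gamma\|\le3$ and the conclusion of Theorem 5. Given a point in (5), put $y=Ax-b$ for (3) and $y=-\lambda$ for (4), and take increments from the KKT triple. The left side of (8) is then at most the right side of (5).

Let $\delta\le1$. If the right side of (5) is at least $\delta$, then (5) is trivial. Otherwise $\rho\le C\delta$, and (8) gives (5) for small $\delta$. Lemma 2 gives (6), which implies uniqueness. Since $\|w^*\|_G\le C$, (21) follows. $\square$

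*Remark 7.* Admissibility involves only the norms of $x$ and $y$. Some such assumption is needed: for $f=0$ and $m=n$, problem (3) is an ill-conditioned square system. The inequality $\operatorname{tr}J^2<m$ that drives the proof has the form of the de Almeida–Thouless stability condition [20].

*Remark 8.* A planted right-hand side $Ax_0+b$ is covered by translating $f$. The bound (5) is a property of the problem, so it can also be used in error-bound analyses of other splitting methods. Our rate is for fixed $\beta$ and does not cover the growing penalty used in the experiments of [1].

## 3. Random Test Problems

We now check the assumptions on three families. All statements are proved, and no numerical experiments are reported.

*Example 9.* Consider the long-only Markowitz problem

$$\min\{\tfrac12x^THx\mid x\in\Omega\},\qquad H=Z^TZ/m,\tag{22}$$

where $Z$ has $m$ independent $\mathcal N(0,\Sigma)$ rows. The set $\Omega\subset\{x\ge0\mid e^Tx=1\}$ is closed, convex and independent of $Z$, and $e$ is the vector of ones. We take $f$ to be the indicator of $\Omega$, with no separate equations. An iteration of (2) then solves one linear system with a fixed matrix and projects once onto $\Omega$.

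**Corollary 10.** *Suppose that $\Sigma$ has nonnegative entries and eigenvalues in $[1/\Lambda,\Lambda]$, that $\Omega$ contains a point of norm at most $\Lambda/\sqrt n$, and that $m\ge(1/2+1/\Lambda)n$. With probability at least $1-Ce^{-\varepsilon n}$, problem (22) has a unique solution $x^*$, and (2) started at zero satisfies*

$$\|x_2^k-x^*\|\le C(1-\varepsilon)^k\|x^*\|\quad\text{for all }k\ge0.$$

*Proof.* Multiply $\Omega$ by $\nu=\|\Sigma^{-1/2}e\|\le\sqrt{\Lambda n}$, which multiplies all iterates by $\nu$. Every feasible point now satisfies $\Sigma^{1/2}x=v+U\xi$, where $v=\Sigma^{-1/2}e/\nu$ and the columns of $U$ are an orthonormal basis of $v^\perp$. With $N=m+n-1$, put

$$A=Z\Sigma^{-1/2}U/\sqrt N,\qquad b=-Z\Sigma^{-1/2}v/\sqrt N.$$

In the variable $\xi$, problem (22) is (3), up to the factor $m/N\in[1/3,1]$.

Any two vectors of the cone $\mathcal K=\Sigma^{1/2}\mathbb R_+^n$ have nonnegative inner product, so $-\mathcal K$ lies in the polar cone. By Moreau's decomposition, the projection of a Gaussian vector onto $\mathcal K$ has mean squared norm at most $n/(2N)$. Lemma 1, applied to the unit vectors of $\mathcal K$, gives with the stated probability

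$$\|A\xi-b\|\ge\varepsilon\sqrt{1+\|\xi\|^2}\quad\text{for every feasible }\xi.$$

The assumed feasible point bounds the optimal residual by $C$. Hence an optimal triple is admissible for a larger constant $\Lambda$, and Theorem 6 gives (5) in the variable $\xi$.

The change of variables distorts distances by bounded factors. For $u\in\partial f(x)$, it sends the residual $u+Hx$ to $(m/N)U^T\Sigma^{-1/2}(u+Hx)$. So (5) also holds for (22). Since $\|w^*\|\le C\|x^*\|\le C$, Lemma 2 proves the claim. $\square$

The portfolio instances of [1] have $m=n$, $\Sigma=I$ and $\Omega=\{x\ge0\mid e^Tx=1,\ r^Tx=p\}$, with independent uniform returns $r_i\in[0,1]$. Fix $p\in(0,1)$, and mix the equally weighted portfolios of the assets with $r_i<p$ and with $r_i>p$. With exponentially high probability, this gives a feasible point of norm $\mathcal O(n^{-1/2})$. Corollary 10 therefore applies, with constants depending on $p$.

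For $\Sigma=I$ and the whole simplex, the ratio $m/n=1/2$ is the known threshold below which portfolios of zero sample variance appear [21].

*Example 11.* Identify $\mathbb R^n$, $n=\ell(\ell+1)/2$, isometrically with the symmetric matrices of order $\ell$, and put $E=I/\sqrt\ell$. For Gaussian $A,b,c$, consider the semidefinite program

$$\min\{\langle tE+c,X\rangle\mid AX=A(tE)+b,\ X\succeq0\}.\tag{23}$$

**Corollary 12.** *Let $n/\Lambda\le m\le(1-1/\Lambda)n$. There is $t_0(\Lambda)$ such that, for each fixed $t\ge t_0$, with probability at least $1-Ce^{-\varepsilon\ell}$ problem (23) has a unique primal-dual solution and (2) satisfies (6) and (21). The constants depend only on $\Lambda$ and $t$.*

*Proof.* With $x=X-tE$, this is (4), where $f(x)=\langle tE,x\rangle$ if $tE+x\succeq0$ and $f(x)=\infty$ otherwise. The bound (5) is unaffected by this translation and by where the linear term is placed. We check admissibility and curvature.

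Let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the nuclear and operator norms, while $\|\cdot\|$ remains the Euclidean norm of $\mathbb R^n$. With the stated probability, a Gaussian $g$ has $\|g\|_\infty\le3/\sqrt\ell$. Both $\ker A$ and $\operatorname{range}A^T$ have the law of the kernel of a Gaussian matrix with at least $n/\Lambda$ rows. Lemma 1, with $D=\{\|d\|_1\le\sqrt\ell\}$, gives

$$\|d\|\le C_0\|d\|_1/\sqrt\ell\quad\text{for all }d\in\ker A\cup\operatorname{range}A^T,\tag{24}$$

where $C_0$ depends only on $\Lambda$. By norm duality,

$$\min_{Ax=b}\|x\|_\infty\le C_0\|A^+b\|/\sqrt\ell,\qquad\min_y\|c+A^Ty\|_\infty\le C_0\|c\|/\sqrt\ell,$$

where $A^+$ is the pseudoinverse. The norms of $A^+$, $b$ and $c$ are bounded with the stated probability. So, for $t\ge t_0$, there are a feasible $X^\circ$ and a dual slack $S^\circ$ with $E\preceq X^\circ,S^\circ\preceq2tE$.

An optimal complementary pair $X^*$, $S^*=tE+c+A^Ty^*$ therefore exists. Since $X^*-X^\circ$ is orthogonal to $S^*-S^\circ$,

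$$\langle X^*,S^\circ\rangle+\langle X^\circ,S^*\rangle=\langle X^\circ,S^\circ\rangle\le4t^2.$$

Thus $\|X^*\|_1+\|S^*\|_1\le4t^2\sqrt\ell$. Applying (24) to the two differences bounds $\|X^*\|$ and $\|S^*\|$, and hence $\|y^*\|$. The triple is admissible for a larger constant $\Lambda$.

For curvature we may assume that $\ell$ is large. The matrix $J$ in (9) is the Jacobian of the projection onto the semidefinite cone at $h+sI$, for some $s\in\mathbb R$. If $\nu_i$ are the eigenvalues of $h+sI$, then those of $J$ are

$$\frac{\max\{\nu_i,0\}+\max\{\nu_j,0\}}{|\nu_i|+|\nu_j|},\qquad i\le j.$$

Suppose that $|\operatorname{tr}J-m|\le\kappa N$ with $\kappa\le1/(4\Lambda)$. Then $\operatorname{tr}J$ and $n-\operatorname{tr}J$ are both at least $n/(2\Lambda)$. Hence at least $\ell/(4\Lambda)$ of the $\nu_i$ have each sign.

Rescale so that the limiting spectral law of $h$ is the semicircle law on $[-2,2]$, and put $\delta_0=1/(64\Lambda)$. With probability at least $1-e^{-\varepsilon\ell^2}$, the empirical distribution function is uniformly within $\delta_0$ of that law [22, Theorem 2.6.1]. On this event the shifted semicircle law has mass on both sides of zero, so it is supported in $[-4,4]$. Its density is less than one. Therefore each of $[\delta_0,4]$ and $[-4,-\delta_0]$ contains at least $\ell/(8\Lambda)$ of the $\nu_i$.

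It follows that at least $\ell^2/(8\Lambda)^2$ eigenvalues of $J$ lie in $[\delta_0/8,1-\delta_0/8]$. This proves (9) for a small $\kappa(\Lambda)$. Theorem 6 and Lemma 2 finish the proof. $\square$

*Example 13.* In (23), replace the semidefinite cone by $\mathbb R_+^n$ and $E$ by $e/\sqrt n$. This linear program shows that curvature cannot be dropped from Theorems 5 and 6.

**Proposition 14.** *Let $n/\Lambda\le m\le(1-1/\Lambda)n$, and fix a sufficiently large $t$. With probability tending to one, the linear program has a unique KKT triple, which is bounded in terms of $\Lambda$ and $t$. Moreover, there are starting points $w^0\ne w^*$, arbitrarily close to $w^*$, such that*

$$\|w^k-w^*\|_G\ge(1-Ck/\sqrt n)\|w^0-w^*\|_G\quad\text{for all }k.$$

*Proof.* Inequality (24), with $\ell=n$ and the usual $\ell_1$ norm, is Kashin's theorem for random subspaces [23]. It also follows from Lemma 1 by truncating the entries of $g$ at a large multiple of $n^{-1/2}$. Existence and boundedness then follow as in Corollary 12. Since $b$ and $c$ have densities, the solution is almost surely unique and nondegenerate, with a support $L$ of size $m$.

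The squared singular values of an $m\times m$ standard normal matrix have joint density proportional to $\prod_is_i^{-1/2}e^{-s_i/2}\prod_{i<j}|s_i-s_j|$. Shifting all variables by $s$ shows that $\mathbb P(\min_i s_i\ge s)\le e^{-ms/2}$. Take $s=2n/m$ and a union bound over at most $2^n$ supports. With probability tending to one, there is a unit vector $d$ supported on $L$ with $\|Ad\|\le\sqrt{2/m}$.

Put $w^0=w^*+\tau(d,d,0,0,0)$ for small $\tau>0$. Then $\mathcal F(w^0)$ contains a vector of norm at most $\tau\sqrt{2/m}$. Monotonicity gives $\|w^1-w^0\|_G\le C\tau/\sqrt n$. By nonexpansiveness no later step is longer, and the triangle inequality proves the claim. $\square$

## 4. Conclusion

For Gaussian least squares with proportionally many rows, a bounded solution and a residual bounded away from zero, P-ADMM has a dimension-free linear rate for every convex regularizer and constraint. With Gaussian equality constraints and cost, proportional dimensions and a bounded primal-dual solution, the same holds when the objective is curved on average. In the models of Section 3, this separates semidefinite programs, which need $\mathcal O(\log(1/\mathrm{tol}))$ iterations, from linear programs, which have no dimension-free rate uniform over starting points.

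The constants have not been optimized, and the proof relies on Gaussian data. The sharp rate, other entry distributions, and the regime in which the least-squares residual vanishes are not treated here.
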